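# Learning Intersections of Halfspaces in Valiant's Original Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study intersections of $k$ halfspaces in $\mathbb R^d$ in the learning model of Valiant (1984). The learner sees only positive examples, may ask membership queries, and must avoid false positives. Without assumptions on margin or numerical precision, a learner was previously known for a single halfspace. We give a learner for all $k$ that uses $\tilde O(kd^2/\epsilon)$ examples and $(k+d)^{O(\min\{k,d\})}\log(1/\epsilon)$ queries, and a polynomial-time learner for every fixed $k$. We also prove that, for $3\le k\le d$, every learner needs at least $\frac1{10}\binom{d-1}{k-2}$ examples and queries in total. Our bounds show that the cost of learning is $d^{\Theta(k)}$ for $3\le k\le d^{0.99}$, and that it is polynomial exactly when $\min\{k,d\}$ is bounded.

## 1 Introduction

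We consider the task of learning a convex region from positive examples and *membership queries*, when the output must lie entirely inside the region. This is the model defined by Valiant (1984). It describes, for example, a user who observes valid configurations of a system, can test further configurations, and needs a rule that accepts most typical configurations and no invalid one.

The requirement of no false positives applies to the whole domain, so a small VC-dimension does not suffice for learning. Hanneke, Mehrotra, Velegkas and Zampetakis (2026) recently took up the question of which classes are learnable in this model. They showed that a single halfspace in $\mathbb R^d$ can be learned at a cost polynomial in $d$, for any real coefficients and any distribution.

The next case is a region described by $k$ linear constraints. To our knowledge, it was open even for $k=2$. A halfspace learner cannot be applied to each constraint separately, because a negative answer does not say which constraint failed. The learner must also rule out constraints that it has never seen violated.

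We show that these regions are learnable for all $k$ and $d$, and in polynomial time for every fixed $k$. The number of examples is always polynomial. The number of queries has $\min\{k,d\}$ in the exponent, and we prove that an exponent of this order is necessary whenever $k$ and $d$ are polynomially separated.

In high dimension, the lower bound is not explained by counting vertices. In our construction, $kd$ positive answers would certify all the data, yet every learner needs $\Omega\big(\binom{d-1}{k-2}\big)$ examples and queries.

### 1.1 Related work

Learning from positive examples without queries was characterized by Natarajan (1987) and Shvaytser (1990), with sharp sample bounds by Kivinen (1995). Halfspaces in dimension at least two are not learnable in that setting.

With queries, Hanneke et al. (2026) characterized learnability over finite domains. For a halfspace in $\mathbb R^d$, they gave a learner using $O((d^2\log d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples and $O(d^3\log^3 d\,\log(1/(\epsilon\delta)))$ queries. They also showed that halfspaces on the Boolean cube are not learnable, since any single vertex can be cut off. Our Lemma 12 extends that argument to random targets.

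Baum (1991) and Kwek and Pitt (1998) studied intersections of halfspaces in the PAC model with membership queries, where false positives are allowed. The running time of Kwek and Pitt's algorithm is polynomial in $k$ and $d$, but it also depends on the distance of the examples from the boundary. Our bounds have no such parameter.

Several of our tools come from earlier work. Ashtiani, Pathak and Urner (2020) certify the robustness of a halfplane by querying the vertices of a polygon nested between two discs. Lemma 7 constructs a nested set of this kind for several unrelated norms at once. Its proof uses bases of large determinant, as in barycentric spanners (Awerbuch and Kleinberg, 2008). A similar count of such bases arises for lattices over valued fields (Cartwright et al., 2011), and we compute them by interpolation, as in Celis et al. (2017).

Radial isotropic position (Forster, 2002) was used for query learning of a halfspace by Hopkins et al. (2020). Placing an unknown hyperplane in a simplex determined by a sample goes back to Meiser (1993). The reweighting step in Section 4 is due to Clarkson (1993) and Brönnimann and Goodrich (1995).

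### 1.2 Outline and summary of contributions

**The model.** Section 2 defines learning and verification and states the two external results that we use.

**Verifying many points at once.** In Section 3 we show that $(k+d)^{O(k)}\log(2n)$ queries decide whether $n$ given points all lie in the target (Thm. 6). The proof combines a construction of small witness sets (Lem. 7) with an approximation of the target in one norm at a time (Lem. 8).

**Learning.** In Section 4 we obtain a learner with polynomial sample size for all $k$ and $d$ (Thm. 9), and a polynomial-time learner for fixed $k$ (Thm. 10).

**Lower bounds.** In Section 5 we prove lower bounds for high dimension (Thm. 13) and for low dimension (Obs. 14). Together with Theorem 9, they determine when the cost is polynomial (Cor. 15).

Lemmas 7 and 8 are sketched in the main text and proved in the appendices. All other new results are proved in the main text.

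## 2 Setup and Definitions

Let $\mathcal P_{k,d}$ be the class of intersections of at most $k$ closed halfspaces in $\mathbb R^d$. Its members may be unbounded or have empty interior. A membership query to a target $P$ reveals whether a chosen point lies in $P$.

**Definition 1 (Valiant's model).** A learner receives $m$ independent examples from an unknown distribution $\mu$ supported on an unknown $P\in\mathcal P_{k,d}$. It makes at most $q$ adaptive membership queries and outputs a set $Q\subseteq\mathbb R^d$. It is an *$(\epsilon,\delta)$-learner* if, for all $P$ and $\mu$, with probability at least $1-\delta$,
$$Q\subseteq P\qquad\text{and}\qquad \mu(Q)\ge1-\epsilon .$$
The *cost* of $\mathcal P_{k,d}$ is the least value of $m+q$ over all, possibly randomized, $(1/3,1/3)$-learners.

We assume $\epsilon,\delta\in(0,1/2)$ throughout. Running times count arithmetic operations, comparisons and square roots on real numbers.

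**Definition 2 (Verifier).** A *verifier* is given a finite set $T\subseteq\mathbb R^d$ and membership queries to $P\in\mathcal P_{k,d}$. It must decide whether $T\subseteq P$.

### 2.1 Homogeneous coordinates and witness sets

Put $D=d+1$ and $K=k+1$, and identify $x\in\mathbb R^d$ with $(1,x)\in\mathbb R^D$. The target is described by inequalities $w_j(1,x)\ge0$, where $w_1,\dots,w_k$ are linear forms, some possibly zero. Let $w_K$ be the first coordinate.

We call $z\in\mathbb R^D$ *positive* if $w_K(z)>0$ and $w_j(z)\ge0$ for all $j\le k$. After rescaling, at most one membership query decides whether $z$ is positive. We write $\operatorname{cone}(G)$ for the set of nonnegative combinations of $G$.

**Observation 3.** *If all vectors in $G$ are positive, then so is every nonzero vector in $\operatorname{cone}(G)$.*

In this situation we call $G$ a *witness set* for the points of $\operatorname{cone}(G)$.

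### 2.2 Background

Given a Euclidean norm on a space, the norm of a linear form means the dual norm.

**Theorem 4 (Forster, 2002; Diakonikolas, Kane and Tzamos, 2021).** *Let $T$ be a finite nonempty set of nonzero vectors in $\mathbb R^D$. There are a subspace $V\subseteq\operatorname{span}(T)$ of dimension $e\ge1$ and a Euclidean norm on $V$ such that $|T\cap V|\ge e|T|/D$ and every linear form $w$ on $V$ satisfies*
$$\frac1{|T\cap V|}\sum_{x\in T\cap V}\frac{w(x)^2}{\|x\|^2}\ \ge\ \frac{\|w\|^2}{2e}.$$

The subspace and norm can be computed in time $\operatorname{poly}(|T|,D)$. The algorithm of Diakonikolas, Tzamos and Kane (2023) and the deterministic algorithm of Dadush and Ramachandran (2024) return either such a norm or a proper subspace containing more than its proportional share of the points. In the second case one recurses on that subspace.

**Theorem 5 (Haussler and Welzl, 1987; Blumer et al., 1989).** *Let $\mathcal R$ be a class of VC-dimension $v$.*

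1. *For every distribution, with probability at least $1-\delta$, a sample of size $O((v\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ meets every member of $\mathcal R$ of measure greater than $\epsilon$.*
2. *The sets obtained by applying a fixed Boolean formula to $s$ members of $\mathcal R$ form a class of VC-dimension $O(vs\log(2s))$.*

We apply this only to finite or semialgebraic families, for which the usual measurability conditions hold.

## 3 Verifying Many Points with Few Queries

A set of $n$ points can always be verified with $n$ queries. The main result of this section is that the dependence on $n$ can be made logarithmic, however close the points are to the boundary.

**Theorem 6.** *There is a deterministic verifier for $\mathcal P_{k,d}$ that makes $(k+d)^{O(k)}\log(2n)$ queries on every set of $n$ points.*

For each constraint, the verifier finds a norm in which many of the points have a large margin. Different constraints may need very different norms, and the witness set must respect all of them. We fix the parameters
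$$\theta=\frac1{10D^3},\qquad \eta=\frac{\theta}{8KD}.$$

### 3.1 Witness sets for several norms

**Lemma 7.** *Let $V$ be a real vector space of dimension between $1$ and $D$, with Euclidean norms $\|\cdot\|_1,\dots,\|\cdot\|_K$ and linear forms $u_1,\dots,u_K,a_1,\dots,a_L$. For $\gamma>0$, define*
$$C_\gamma=\{z\in V:\ a_l(z)\ge0\text{ for all }l,\quad u_i(z)\ge\gamma\|z\|_i\text{ for all }i\}.$$
*There is a set $G\subseteq C_\theta\setminus\{0\}$ such that $C_{1/2}\subseteq\operatorname{cone}(G)$ and*
$$|G|\le (D+1)^{K+1}\big(2(L+K+1)^2\big)^{L+K}.$$
*For fixed $K$ and $L$, it can be computed in time polynomial in $D$.*

*Proof sketch.* For $x\in C_{1/2}$, weight the coordinates of the $i$-th norm by $1/u_i(x)$. On the common kernel of the linear forms, choose a basis of coordinates with the largest weighted determinant. This basis expresses $x$ as an average of vectors that have polynomially smaller margin and lie in subspaces of dimension at most $L+K+1$.

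The weight of a basis depends only on how many coordinates it takes from each norm. Hence $(D+1)^K$ bases serve all $x$. In each of the resulting subspaces we take the extreme rays of a polyhedral approximation. The full proof is in Appendix A. ∎

### 3.2 Approximating the target in one norm

**Lemma 8.** *Let $T\subseteq\{1\}\times\mathbb R^d$ be finite and nonempty, and let $V$ and $\|\cdot\|$ be given by Theorem 4. There is a procedure that makes $(KD)^{O(K)}$ queries and either aborts or returns linear forms $v_1,\dots,v_K$ on $V$, each of norm at most $3D$, such that:*

*(a) Each set $T_l=\{x\in T\cap V: v_l(x)\ge\|x\|/2\}$ has at least $|T|/(12D)$ elements.*

*If all points of $T$ are positive, the procedure does not abort, and in addition:*

*(b) If $z\in V$ and $w_j(z)\ge0$ for all $j\le K$, then $v_l(z)\ge-\eta\|z\|$ for all $l$.*

*(c) If $w_j$ is not identically zero on $V$, then a positive multiple of $w_j|_V$ is within distance $\eta$ of a convex combination of $v_1,\dots,v_K$.*

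*For fixed $K$, the procedure runs in time polynomial in $|T|$ and $D$.*

*Proof sketch.* Let $r$ be the average of the normalized points of $T\cap V$. By Theorem 4, each constraint that is nonzero on $V$ has norm at most $2D$ once it is scaled to equal $1$ at $r$. Bisection in the direction $r$ evaluates the minimum of the scaled constraints.

Two minima of $K$ linear forms involve only $2K$ forms. So if they are close on a grid of $2K$-sparse vectors, they are close on the whole unit ball. The full proof is in Appendix B. ∎

### 3.3 The verifier

*Proof of Theorem 6.* The verifier works in rounds. Let $T$ denote the set of points not yet certified. If $T$ is empty, the verifier answers yes.

**One round.** Build a tree of depth at most $K$ whose root holds $T$. At each node of depth less than $K$, apply Lemma 8 to the set held there. The children hold the sets $T_1,\dots,T_K$, and there are no children if the procedure aborts.

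Consider a leaf at depth $K$. The path to it determines:

- subspaces $V_1\supseteq\dots\supseteq V_K$ with norms $\|\cdot\|_i$;
- the forms $v_{i,1},\dots,v_{i,K}$ returned at step $i$;
- the form $u_i=v_{i,l_i}$ of the child taken at step $i$.

The set $T'$ at this leaf lies in $V_K$ and satisfies
$$|T'|\ge |T|/(12D)^K,\qquad u_i(x)\ge\|x\|_i/2\quad\text{for all }x\in T'\text{ and all }i. \tag{1}$$

Call a list of linear forms $a_1,\dots,a_L$ on $V_K$ a *guard* if the following hold:

- **(G1)** All the forms are nonnegative on $T'$.
- **(G2)** If all the forms are nonnegative at $z\in V_K$, then $v_{i,l}(z)\ge-6D\eta\|z\|_i$ for all $i$ and $l$.

Deciding whether a list is a guard requires no queries. If a guard with $L=K$ exists, choose one, apply Lemma 7 in $V_K$, and query the resulting set $G$. *Accept* the leaf if all of $G$ is positive.

As soon as a leaf is accepted, remove its set $T'$ from $T$ and start a new round. If no leaf is accepted, answer no.

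**A yes answer is correct.** By (1) and (G1), we have $T'\subseteq C_{1/2}\subseteq\operatorname{cone}(G)$. So Observation 3 shows that only positive points are removed.

**A no answer is correct.** Suppose that all points of $T$ are positive, so that no call aborts. We exhibit a leaf that passes the test, using step $i$ of the path to handle the constraint $w_i$.

If $w_i$ vanishes on $V_i$, take any child. Otherwise, Lemma 8(c) gives a positive multiple $\omega_i$ of $w_i|_{V_i}$ within distance $\eta$ of a convex combination $\sum_l c_lv_{i,l}$. Take a child $l_i$ with $c_{l_i}\ge1/K$.

At the resulting leaf, the restrictions of $w_1,\dots,w_K$ form a guard by Lemma 8(b). So the verifier chooses some guard there, possibly a different one. Let $z\in G$. Then $z\ne0$, the guard is nonnegative at $z$, and $u_i(z)\ge\theta\|z\|_i$ for every $i$. Whenever $w_i$ does not vanish on $V_i$, (G2) gives
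$$\omega_i(z)\ \ge\ \sum_l c_lv_{i,l}(z)-\eta\|z\|_i\ \ge\ \Big(\frac\theta K-6D\eta-\eta\Big)\|z\|_i\ >\ 0,$$
because $\theta/K=8D\eta$. The other constraints equal zero at $z$. The form $w_K$ is not among them, since it equals $1$ on $T'$. Thus $z$ is positive, and the leaf passes.

**Number of queries.** The tree has $O(K^K)$ nodes, and each uses $(KD)^{O(K)}$ queries. By (1), there are at most $1+(12D)^K\ln n$ rounds. The total is $(k+d)^{O(k)}\log(2n)$. ∎

## 4 From Verification to Learning

The convex hull of the sample lies inside the target, but it may contain no new example. We enlarge it by discarding most of its facets, and use Theorem 6 to check that the result still lies inside the target.

**Theorem 9 (Learning with polynomially many examples).** *For all $k,d\ge1$, the class $\mathcal P_{k,d}$ has an $(\epsilon,\delta)$-learner with*
$$m=O\!\left(\frac{kd^2\log(2kd)\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right),\qquad q=(k+d)^{O(\min\{k,d\})}\log\frac1{\epsilon\delta}.$$
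*Its output is always contained in the target.*

*Proof.* Let $S$ be the sample, $A$ its affine hull, and $B$ an axis-parallel box containing it. If $A$ is a single point, output it. Otherwise, for each facet of $\operatorname{conv}(S)$, choose a nonzero affine function on $A$ that vanishes on the facet and is nonnegative on $S$. Let $F$ be the set of these functions, so $|F|\le m^d$. For $U\subseteq F$, put
$$Q(U)=\{x\in A\cap B: f(x)\ge0\text{ for all }f\in U\}.$$
This is a bounded polytope containing $S$. It lies in $P$ if and only if all its vertices do.

Let $s=k(d+1)$. Every affine function on $A$ that is nonnegative on $S$ is a nonnegative combination of members of $F$. By Carathéodory's theorem, $d+1$ members suffice. Applying this to the $k$ constraints gives a set $U^*\subseteq F$ of size at most $s$ that meets
$$R_z=\{f\in F:f(z)<0\}$$
for every $z\in A\setminus P$.

**Finding a polytope inside the target.** Give each member of $F$ weight $1$. The sets $R_z$, for $z\in A$, form a class of VC-dimension at most $d+1$. By Theorem 5, there is a set $U$ of size $O(sd\log(2s))$ that meets every $R_z$ carrying more than a $1/(2s)$ fraction of the weight. Choose such a $U$ and test the vertices of $Q(U)$. If some vertex $z$ is outside $P$, double the weights in $R_z$ and repeat.

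Each doubled set is disjoint from $U$, so it carries at most a $1/(2s)$ fraction of the weight. It also meets $U^*$. After $t$ doublings, comparing the heaviest member of $U^*$ with the total weight gives
$$2^{t/s}\le |F|\exp\!\big(t/(2s)\big).$$
Hence $t\le6s\ln|F|$, and the process ends with $Q(U)\subseteq P$.

**Pruning.** Go through $U$ once, deleting each function whose removal preserves $Q(U)\subseteq P$. The final $U$ is minimal with this property.

By Farkas' lemma, each constraint of $P$, restricted to $A$, is a nonnegative combination of members of $U$, constraints of $B$, and the constant $1$. Again $d+1$ terms suffice, so minimality gives $|U|\le s$. We output $Q(U)$.

**Examples.** The output contains $S$ and is an intersection of at most $s+4d$ halfspaces. By Theorem 5(2), the complements of such sets form a class of VC-dimension $O(kd^2\log(2kd))$. Theorem 5(1) now gives $\mu(Q(U))\ge1-\epsilon$ with probability at least $1-\delta$.

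**Queries.** We test $\operatorname{poly}(k,d)\log m$ polytopes. Each has $n\le(|U|+2d)^d=(k+d)^{O(d)}$ vertices. One option is to query all the vertices. The other is to apply Theorem 6 and, after a no answer, locate a vertex outside $P$ by repeated halving. This takes $(k+d)^{O(k)}\log^2(2n)=(k+d)^{O(k)}$ queries. The cheaper option gives the stated bound. ∎

### 4.1 Polynomial time for a fixed number of halfspaces

The learner above may enumerate exponentially many vertices. At the price of a larger polynomial sample size, we can apply the verifier directly to the sample.

**Theorem 10.** *For every fixed $k$, the class $\mathcal P_{k,d}$ has an $(\epsilon,\delta)$-learner that runs in time $\operatorname{poly}(d,1/\epsilon,\log(1/\delta))$ and makes $\operatorname{poly}(d)\log(1/(\epsilon\delta))$ queries. Its output is always contained in the target and can be evaluated in polynomial time.*

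*Proof.* Run the verifier on the sample, using at each leaf the $L=K^2$ forms
$$a_{i,l}=v_{i,l}+2\eta u_i .$$
These form a guard. For $x\in T'$, Lemma 8(b) and (1) give $v_{i,l}(x)\ge-\eta\|x\|_i\ge-2\eta u_i(x)$, which is (G1). If $a_{i,l}(z)\ge0$, then $v_{i,l}(z)\ge-2\eta u_i(z)\ge-6D\eta\|z\|_i$, which is (G2).

The correctness proof of Theorem 6 applies to any guard, so every round accepts a leaf. For fixed $k$, each round takes polynomial time and $\operatorname{poly}(d)$ queries, by Theorem 4 and Lemmas 7 and 8.

Output the set of $x$ such that $(1,x)$ lies in the cone $C_{1/2}$ of some accepted leaf. This set contains the sample, and it lies in $P$ by Observation 3. It is a union of at most $1+(12D)^K\ln m$ sets, each defined by at most $2D+K^2+2K$ inequalities of degree at most two.

Sets defined by one such inequality form a class of VC-dimension at most $D^2$. So the output belongs to a class of VC-dimension $\operatorname{poly}(d)\log^2m$. By Theorem 5, a sample of size $m=\operatorname{poly}(d)\,\epsilon^{-1}\log^3(1/(\epsilon\delta))$ suffices. ∎

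**Remark 11.** When run on the positive part of a labeled sample, this learner returns a hypothesis consistent with the whole sample. For fixed $k$, it is therefore also a distribution-free PAC learner with membership queries whose number of operations does not depend on margins or bit lengths.

## 5 Lower Bounds

Both lower bounds hide one extra constraint that removes a single data point. We first isolate the common argument.

**Lemma 12.** *Let $x_1,\dots,x_N$ be fixed points, with $N\ge2$. Suppose that there are jointly distributed random targets $P_0,P_1,\dots,P_N\in\mathcal P_{k,d}$ and a random set $Z\subseteq\mathbb R^d$ such that:*

1. *For $i\ge1$, we have $P_i\subseteq P_0$, and $x_j\in P_i$ if and only if $j\ne i$.*
2. *Every point outside $Z$ lies in $P_0\setminus P_i$ for at most one $i$.*
3. *Every fixed point lies in $Z$ with probability at most $2^{-N}/100$.*

*Then the cost of $\mathcal P_{k,d}$ is at least $N/10$.*

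*Proof.* Suppose that a $(1/3,1/3)$-learner has $m+q<N/10$. Run it on $P_0$ with the uniform distribution on $x_1,\dots,x_N$. Let $I$ be an independent uniform index. The output contains $x_I$ with probability at least $(2/3)^2=4/9$.

The examples and the learner's coins are independent of the targets and of $Z$. Once they are fixed, the learner is a decision tree of depth at most $q$, with fewer than $2^N$ query points. So with probability at least $0.99$, no query lies in $Z$.

Now run the learner on $P_I$ with the same coins and examples, replacing each occurrence of $x_I$ by a fresh uniform choice among the other points. The resulting examples are independent and uniform on $\{x_j:j\neq I\}\subseteq P_I$.

The two runs agree unless, in the first run, an example equals $x_I$ or a query lies in $P_0\setminus P_I$. By condition 2, this has probability at most $0.01+(m+q)/N<0.11$. The second output therefore contains the false positive $x_I$ with probability greater than $4/9-0.11>1/3$, a contradiction. ∎

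In the next construction, the hidden constraint cuts off the face where all the other constraints are tight. One query on that face would expose it. With a limited number of queries, however, the learner can only approach the face, and each approach tests at most one possible cut.

**Theorem 13.** *For $3\le k\le d$, the cost of $\mathcal P_{k,d}$ is at least $\frac1{10}\binom{d-1}{k-2}$.*

*Proof.* Put $p=k-1$ and $n=d-p$. Write a point of $\mathbb R^d$ as $(t,y)$, where $t\in\mathbb R^p$ and $y$ is a monic polynomial of degree $n$, given by its $n$ lower coefficients. For $1\le j\le p$, expand
$$y(X)=\sum_{a=0}^n y_{j,a}(X-j)^a.$$
Each $y_{j,a}$ is an affine function of the point. For a number $M\ge1$ chosen below, let
$$\rho_j(y)=\sum_{a=0}^nM^{-a}|y_{j,a}|.$$
This is positive because $y_{j,n}=1$.

**The points.** For each vector $\alpha$ of $p$ nonnegative integers with sum $n$, define
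$$y^\alpha=\prod_{j=1}^p(X-j)^{\alpha_j},\qquad t^\alpha_j=2\rho_j(y^\alpha),\qquad x_\alpha=(t^\alpha,y^\alpha).$$
There are $N=\binom{n+p-1}{p-1}=\binom{d-1}{k-2}$ such points.

**The targets.** Draw $g_{j,a}$ independently and uniformly from $[-1,1]$, and define the affine functions
$$\sigma_j(t,y)=t_j-\sum_{a=0}^n g_{j,a}M^{-a}y_{j,a}.$$
Set
$$P_0=\{z:\sigma_j(z)\ge0\text{ for all }j\},\qquad P_\alpha=\Big\{z\in P_0:\ \sum_{j=1}^p\frac{\sigma_j(z)}{\rho_j(y^\alpha)}\ge4p\Big\}.$$
These sets belong to $\mathcal P_{k,d}$. With $\kappa=2^{-N}/(100p(n+1))$, let
$$Z=\{(t,y):|\sigma_j(t,y)|<\kappa\rho_j(y)\text{ for some }j\}.$$
We check the conditions of Lemma 12, in reverse order.

**Condition 3.** Fix $(t,y)$ and $j$. Some term $M^{-a}|y_{j,a}|$ is at least $\rho_j(y)/(n+1)$. Conditioned on all random coefficients except this $g_{j,a}$, the value $\sigma_j(t,y)$ is uniform on an interval of length at least $2\rho_j(y)/(n+1)$. A union bound over $j$ gives
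$$\Pr[(t,y)\in Z]\le p\kappa(n+1)=2^{-N}/100.$$

**Condition 2.** Let $z=(t,y)\notin Z$ lie in $P_0\setminus P_\alpha$. All the $\sigma_j(z)$ are nonnegative, so for every $j$,
$$\kappa\rho_j(y)\le\sigma_j(z)<4p\,\rho_j(y^\alpha).$$
Since $y^\alpha_{j,a}=0$ for $a<\alpha_j$, we have $\rho_j(y^\alpha)\le CM^{-\alpha_j}$, where $C$ depends only on $k$ and $d$. Consequently,
$$|y_{j,a}-y^\alpha_{j,a}|=|y_{j,a}|\le M^a\rho_j(y)\le\frac{4pC}{\kappa M}\qquad\text{for all }j\text{ and all }a<\alpha_j.$$

The polynomial $y-y^\alpha$ has degree less than $n$. By Hermite interpolation, it is determined by these $n$ Taylor coefficients, through a linear map that does not depend on $M$. So all its coefficients have absolute value at most $C'/(\kappa M)$, where $C'$ depends only on $k$ and $d$.

Choose $M>2C'/\kappa$. Then each coefficient of $y$ differs from that of $y^\alpha$ by less than $1/2$. The polynomials $y^\alpha$ are distinct and have integer coefficients, so this holds for at most one $\alpha$.

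**Condition 1.** For every $\beta$ and $j$, we have $\rho_j(y^\beta)\le\sigma_j(x_\beta)\le3\rho_j(y^\beta)$. Thus $x_\beta\notin Z$ and $x_\beta\in P_0\setminus P_\beta$. Condition 2 then gives $x_\beta\in P_\alpha$ for all $\alpha\ne\beta$. ∎

In low dimension it is enough to count vertices.

**Observation 14.** *Let $b\ge1$ be an integer with $2b\le d$ and $3b\le k-1$. Then the cost of $\mathcal P_{k,d}$ is at least $\frac1{10}\lfloor(k-1)/b\rfloor^b$.*

*Proof.* Take a product of $b$ polygons, each with $\lfloor(k-1)/b\rfloor$ sides. It has at most $k-1$ facets and $N=\lfloor(k-1)/b\rfloor^b$ vertices. Each vertex can be cut off by one further halfspace, with the removed pieces pairwise disjoint. Take the product with $\mathbb R^{d-2b}$, let the $x_i$ be the vertices padded with zeros, and apply Lemma 12 with $Z=\emptyset$. ∎

**Corollary 15.** *Fix $c\in(0,1)$.*

1. *As $d\to\infty$ with $3\le k\le d^{1-c}$, the cost of $\mathcal P_{k,d}$ is $d^{\Theta(k)}$.*
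2. *As $k\to\infty$ with $2\le d\le k^{1-c}$, the cost is $k^{\Theta(d)}$.*
3. *On any family of pairs $(k,d)$, the cost is bounded by a polynomial in $k+d$ if and only if $\min\{k,d\}$ is bounded on that family.*

*Proof.* Theorem 9 gives all the upper bounds. For the first item, Theorem 13 applies with $\binom{d-1}{k-2}\ge(d/k)^{k-2}\ge d^{ck/3}$. For the second, take $b=\lfloor d/2\rfloor\ge d/3$ in Observation 14, and note that $\lfloor(k-1)/b\rfloor\ge k/d\ge k^c$ for large $k$.

For the third, fix $b$ and consider pairs for which $\min\{k,d\}$ is large. If $d\ge k$, Theorem 13 for the subclass $\mathcal P_{b+2,d}$ gives cost $\Omega_b(d^b)$. If $k>d$, Observation 14 gives cost $\Omega_b(k^b)$. Since $b$ is arbitrary, no polynomial bound holds when $\min\{k,d\}$ is unbounded. ∎

**Remark 16.** In Theorem 13, the target $P_0$ is affinely equivalent to $[0,\infty)^p\times\mathbb R^n$. Every finite subset of it lies in a product of two simplices inside $P_0$, and so has a witness set of size $(p+1)(n+1)\le kd$. The lower bound comes from the difficulty of finding such a set. The construction takes $M$ exponential in $N$, so it does not restrict learners whose cost may grow with the bit length of the data.

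## 6 Conclusion

Intersections of $k$ halfspaces in $\mathbb R^d$ are learnable in Valiant's model with polynomially many examples, and in polynomial time when $k$ is fixed. The total cost is polynomial exactly when $\min\{k,d\}$ is bounded.

Two quantitative questions remain. We have not determined the constant in the exponent of $d^{\Theta(k)}$. Also, when $k=d^{1\pm o(1)}$, the logarithms of our upper and lower bounds can differ by a factor of order $\log d$. For $k=d$, the cost lies between $2^{\Omega(d)}$ and $2^{O(d\log d)}$.

## A Proof of Lemma 7

We first construct a family $\mathcal E$ of at most $(D+1)^{K+1}$ nonzero subspaces, each of dimension at most $L+K+1$, such that
$$C_{1/2}\subseteq\operatorname{cone}\Big(\bigcup_{E\in\mathcal E}\big(E\cap C_{1/(10D^2)}\big)\Big). \tag{2}$$

Let $W$ be the common kernel of all the forms $u_i$ and $a_l$, and let $\nu=\dim W$. Then $\dim V-\nu\le L+K$. If $\nu=0$, take $\mathcal E=\{V\}$. So assume $\nu\ge1$.

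**Choosing bases.** For each $i$, let $\varphi_{i,1},\varphi_{i,2},\dots$ be the coordinate forms of an orthonormal basis for $\|\cdot\|_i$. For an index $b=(i,p)$, write $i(b)=i$.

Fix a basis of $W$. For a set $B$ of $\nu$ indices, let $\Delta(B)$ be the absolute determinant of the forms $\varphi_b|_W$, $b\in B$. Call $B$ a *basis* if $\Delta(B)>0$. Bases exist, since the forms $\varphi_{1,p}$ already span the dual of $W$. The *profile* $\alpha(B)$ is the vector whose $i$-th entry counts the indices $b\in B$ with $i(b)=i$. There are at most $(D+1)^K$ profiles.

For each profile $\alpha$ of a basis, choose a basis $B_\alpha$ with that profile, so that
$$\Delta(B')\le2\Delta(B_{\alpha(B')}) \tag{3}$$
for every basis $B'$ obtained from a chosen basis by exchanging one index. For example, maximizing $\Delta$ within each profile ensures (3).

For a chosen basis $B$, let $(f_b)_{b\in B}$ be the basis of $W$ dual to $(\varphi_b|_W)_{b\in B}$, and put
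$$E_B=\{z\in V:\varphi_b(z)=0\text{ for all }b\in B\}.$$
This space has dimension $\dim V-\nu$. Let $\mathcal E$ consist of the spaces $E_B+\mathbb Rf_b$, over all chosen $B$ and all $b\in B$. Their number and dimensions are as required.

**Proof of (2).** Let $x\in C_{1/2}$ be nonzero, and put $t_i=u_i(x)>0$. Among the chosen bases, let $B$ maximize $\Delta(B)\prod_{b\in B}t_{i(b)}^{-1}$.

By (3), exchanging one index increases this weighted determinant by a factor of at most $2$. For $b\in B$ and $c\notin B$, Cramer's rule therefore gives
$$|\varphi_c(f_b)|=\frac{\Delta((B\setminus\{b\})\cup\{c\})}{\Delta(B)}\le\frac{2t_{i(c)}}{t_{i(b)}}.$$
The same bound on $|\varphi_c(f_b)|$ holds for $c\in B$, by duality.

Put $y_b=\varphi_b(x)f_b$. Since $|\varphi_b(x)|\le\|x\|_{i(b)}\le2t_{i(b)}$, we obtain $|\varphi_c(y_b)|\le4t_{i(c)}$ for all $c$. Hence $\|y_b\|_i\le4\sqrt D\,t_i$ for all $i$. Define
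$$x_b=x-\sum_{b'\in B}y_{b'}+\nu y_b\qquad(b\in B).$$

The average of these vectors is $x$. Each $x_b$ lies in $E_B+\mathbb Rf_b$, because $x-\sum_{b'}y_{b'}\in E_B$. Since $x_b-x\in W$, all the forms $u_i$ and $a_l$ take the same values at $x_b$ as at $x$. Finally,
$$\|x_b\|_i\le2t_i+8\nu\sqrt D\,t_i\le10D^2u_i(x_b).$$
This proves (2).

**Choosing the generators.** Fix $E\in\mathcal E$. For each $i$, let $\psi_{i,1},\psi_{i,2},\dots$ be orthonormal coordinate forms for $(E,\|\cdot\|_i)$. Consider the polyhedral cone
$$C_E=\{z\in E:\ a_l(z)\ge0\text{ for all }l,\quad |\psi_{i,p}(z)|\le10D^2u_i(z)\text{ for all }i,p\}.$$
It contains $E\cap C_{1/(10D^2)}$. It is contained in $C_\theta$, because its members satisfy $\|z\|_i\le10D^2\sqrt D\,u_i(z)$. In particular, it contains no line, so it is generated by its extreme rays.

The cone is defined by at most $L+2K(L+K+1)\le2(L+K+1)^2$ linear inequalities. Each extreme ray is determined by $\dim E-1\le L+K$ of them. Let $G$ contain one nonzero vector from each extreme ray of each $C_E$. By (2), this set has the stated properties.

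**Running time.** Fix $K$ and $L$. Each cone $C_E$ has constant dimension and a constant number of inequalities. So it remains only to find bases satisfying (3).

For a set $I$ of indices, let $Z_\alpha(I)$ be the sum of $\Delta(B)^2$ over all $B\subseteq I$ with profile $\alpha$. By the Cauchy–Binet formula, this is the coefficient of $\prod_is_i^{\alpha_i}$ in
$$\det\Big(\sum_{c\in I}s_{i(c)}\,\bar\varphi_c\bar\varphi_c^{\top}\Big),$$
where $\bar\varphi_c$ is the coefficient vector of $\varphi_c|_W$. This polynomial has $K$ variables and degree at most $D$, so interpolation computes it in polynomial time.

Start with the set $I_0$ of all indices, and fix $\alpha$ with $Z_\alpha(I_0)>0$. For every $I$,
$$\sum_{c\in I}Z_\alpha(I\setminus\{c\})=(|I|-\nu)Z_\alpha(I).$$
Repeatedly delete the index that leaves the largest value, until $\nu$ indices remain. They form a basis $B_\alpha$ with
$$\Delta(B_\alpha)^2\ge Z_\alpha(I_0)\Big/\binom{|I_0|}{\nu}\ge2^{-KD}Z_\alpha(I_0).$$

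Now, whenever an exchange $B'$ violates (3), replace $B_{\alpha(B')}$ by $B'$. This at least doubles the determinant stored for that profile. No basis of profile $\alpha$ has squared determinant above $Z_\alpha(I_0)$, so there are at most $KD$ replacements per profile. ∎

## B Proof of Lemma 8

Let $e=\dim V$, and use coordinates in an orthonormal basis $b_1,\dots,b_e$ of $V$. Put
$$r=\frac1{|T\cap V|}\sum_{x\in T\cap V}\frac{x}{\|x\|},\qquad \zeta=\frac{\eta}{12KD^3}.$$
Note that $\|r\|\le1$ and that $1/\zeta$ is an integer.

Let $Y$ be the set of vectors that have at most $2K$ nonzero coordinates, all in $\zeta\mathbb Z\cap[-D,D]$. Then $|Y|\le(1+2D^2/\zeta)^{2K}=(KD)^{O(K)}$. Every member of $Y$ has $\ell_1$-norm at most $D^2$.

**The procedure.** For each $y\in Y$, bisect the interval $[-2D^3,2D^3]$ down to length at most $\zeta$. At a midpoint $s$, keep the upper half if $y-sr$ is positive, and the lower half otherwise. Let $\hat g(y)$ be a point of the final interval. These $(KD)^{O(K)}$ queries are the only ones made.

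Call a list of forms $v_1,\dots,v_K$ *acceptable* if
$$\|v_l\|\le3e\ \text{ and }\ v_l(r)\ge\tfrac34\ \text{ for all }l,\qquad \big|\min_lv_l(y)-\hat g(y)\big|\le\tfrac\eta2\ \text{ for all }y\in Y.$$

We search for an acceptable list among the following candidates, viewed as $K\times e$ matrices. For each $J\subseteq\{1,\dots,e\}$ with $1\le|J|\le K$, and each $i\notin J$, look for coefficients $c_{ij}\in\zeta\mathbb Z\cap[-1,1]$ such that
$$y_i=b_i-\sum_{j\in J}c_{ij}b_j\qquad\text{satisfies}\qquad \hat g(y_i),\ \hat g(-y_i)\ge-3KD\zeta. \tag{4}$$
Both $y_i$ and $-y_i$ belong to $Y$. If this succeeds for all $i\notin J$, fix one such choice. Then list every matrix whose columns in $J$ have entries in $\zeta\mathbb Z\cap[-2D,2D]$, and whose column $i\notin J$ is the combination of those columns with coefficients $c_{ij}$.

Return an acceptable candidate, or abort if there is none. There are $(KD)^{O(K^2)}$ candidates, so the time is polynomial for fixed $K$.

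**Property (a).** The numbers $v_l(x)/\|x\|$, for $x\in T\cap V$, have average at least $3/4$ and are at most $3e$. Hence at least a $1/(12e)$ fraction of them are at least $1/2$. Since $|T\cap V|\ge e|T|/D$, property (a) follows.

From now on, assume that all points of $T$ are positive.

**What the queries measure.** Let $w$ be a restriction $w_j|_V$ that is not zero. For $x\in T\cap V$, we have $0\le w(x)/\|x\|\le\|w\|$. By Theorem 4,
$$w(r)\ge\frac1{\|w\|}\cdot\frac1{|T\cap V|}\sum_{x\in T\cap V}\frac{w(x)^2}{\|x\|^2}\ge\frac{\|w\|}{2e}.$$

Let $\omega_1,\dots,\omega_K$ list the forms $w/w(r)$ obtained in this way, with repetitions if necessary. There is at least one, because $w_K$ is not zero on $V$. They satisfy $\omega_l(r)=1$ and $\|\omega_l\|\le2e$.

Put $g(y)=\min_l\omega_l(y)$. The vector $y-sr$ is positive when $s<g(y)$, and is not positive when $s>g(y)$. Since $|g(y)|\le2D^3$ on $Y$, we conclude that $|\hat g(y)-g(y)|\le\zeta$ on $Y$.

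**The procedure does not abort.** Let $\Omega$ be the matrix with rows $\omega_l$. Among the sets of columns that form a basis of its column space, let $J$ have maximum volume. By Cramer's rule, every other column is a combination of these with coefficients in $[-1,1]$. Rounding the coefficients to the grid gives $|\omega_l(y_i)|\le2KD\zeta$ for all $l$. So the search in (4) succeeds for this $J$.

Whichever coefficients the search selects, (4) implies $|\omega_l(y_i)|\le4KD\zeta$ for all $l$. Rounding the columns of $\Omega$ in $J$ therefore gives a candidate whose entries are all within $4KD\zeta+K\zeta\le5KD\zeta$ of those of $\Omega$.

For this candidate, $\|v_l-\omega_l\|\le\eta\le1/4$, which gives the first two conditions of acceptability. On $Y$, we have
$$|\min_lv_l(y)-\hat g(y)|\le5KD^3\zeta+\zeta\le\eta/2,$$
which is the third.

**Every acceptable list is accurate.** Let $v_1,\dots,v_K$ be acceptable, put $g'=\min_lv_l$, and let $u\in V$ be a unit vector. Minimize the $\ell_1$-norm of $y$ subject to the $2K$ equations
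$$\omega_l(y)=\omega_l(u),\qquad v_l(y)=v_l(u)\qquad(1\le l\le K).$$
A basic optimal solution of this linear program has at most $2K$ nonzero coordinates. Its $\ell_1$-norm is at most that of $u$, and hence at most $D$. Rounding it toward zero gives $\tilde y\in Y$ with $\|y-\tilde y\|\le D\zeta$.

The function $g-g'$ is $5D$-Lipschitz and takes the same value at $u$ and $y$. Therefore
$$|g(u)-g'(u)|\le\eta/2+\zeta+5D^2\zeta\le\eta.$$
By homogeneity,
$$|g(z)-g'(z)|\le\eta\|z\|\qquad\text{for all }z\in V. \tag{5}$$

**Properties (b) and (c).** If all $w_j(z)\ge0$, then $g(z)\ge0$, and (5) gives (b).

For (c), suppose that some $\omega_j$ is at distance more than $\eta$ from $\operatorname{conv}\{v_1,\dots,v_K\}$. By separation, there is a unit vector $z$ with $g'(z)>\omega_j(z)+\eta\ge g(z)+\eta$. This contradicts (5). ∎
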